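\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\parheading}[1]{\vspace{2mm}\noindent\textit{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tn}[1]{\|#1\|_{\diamond}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\fail}{fail}

\title{Rank-One Measurements Determine a Low-Rank PSD Matrix\\ After Nearly All of Them Are Erased}
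\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask on how many of $N$ Gaussian rank-one measurements a wrong positive semidefinite (PSD) matrix can agree with an $n\times n$ PSD matrix of rank $r$. Equivalently, we ask how many measurements must survive an adversarial erasure for the feasible set to remain a single point. The answer is $(1+o(1))(48\phi_r^2nN^2)^{1/3}$, where $\phi_r\asymp\sqrt r$ is explicit, provided that $N\gg nr$ and this quantity is $o(n^2)$. Thus all but a vanishing fraction of the measurements can be erased. We also find the probability that $m$ measurements fail to give a singleton. For $nr\ll m\ll n^2$ it is $((8\pi e+o(1))\phi_r^2n/m)^{m/2}$, whereas earlier bounds are exponential in $m$. Both laws are the same for one matrix and for all rank-$r$ matrices at once, and no convex spectral penalty improves either constant. We discuss consequences for phase retrieval and quadratic neural networks.
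\end{abstract}

\section{Introduction}

Let $X_0$ be an $n\times n$ PSD matrix of rank $r$, observed through the values $z_i^\top X_0z_i$ for random vectors $z_1,\dots,z_N$. A set $S$ of these measurements defines the feasible set
\begin{equation}\label{eq:feasible}
F_S(X_0)=\{X\succeq0:\ z_i^\top Xz_i=z_i^\top X_0z_i\ \text{ for all }i\in S\}.
\end{equation}
If $S$ is fixed in advance and $|S|\ge Cnr$, then $F_S(X_0)=\{X_0\}$ with high probability \citep{KKRT,RSK}. As \citet{RSK} emphasize, every method that returns a feasible point then recovers $X_0$, whatever its objective or parameterization.

Suppose now that $S$ is chosen after the data are seen, as happens when measurements are filtered by value or deleted by an adversary. How large must $S$ be? If the rank of $X$ is constrained to be at most $r$, a dimension count shows that any $2nr$ measurements suffice, for every $N$. The set \eqref{eq:feasible} has no rank constraint, and the known reasons for its being small are statistical. They hold with failure probability $e^{-c|S|}$ at best, which pays for a union bound over $S$ only when $|S|$ is proportional to $N$. We show that the answer lies strictly between $nr$ and $N$.

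\subsection{Contribution}

We prove that the threshold has order $\min\{(nrN^2)^{1/3},n^2\}$, and we find its leading constant whenever $N\gg nr$ and the threshold is $o(n^2)$. We also show that, for a fixed set of $m$ measurements with $nr\ll m\ll n^2$, the failure probability is $(\Theta(nr/m))^{m/2}$, again with the exact constant. The rank may grow with $n$ in both results.

One mechanism accounts for both laws. A wrong matrix appears when the retained sensing vectors have nearly equal energy in the range of $X_0$, because a positive form on the orthogonal complement can then imitate that energy. Most of our work goes into proving that no other mechanism does better, even by a constant factor.

\subsection{Notation}

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The orthogonal projector onto a subspace $E$ is $P_E$, and $[N]=\{1,\dots,N\}$. The letters $c,C$ denote positive absolute constants that may change from line to line; subscripts indicate dependence on a parameter. Limits are taken along arbitrary sequences of problem sizes satisfying the stated hypotheses, and ``with high probability'' means with probability tending to one.

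\subsection{Related Work}

\parheading{Singleton Feasible Sets.} Uniqueness of the feasible point in phase retrieval was proved by \citet{DH} and, with $O(n)$ measurements, by \citet{CL}. \citet{KKRT} treat every rank with $O(nr)$ measurements, and \citet{RSK} give another proof based on the restricted uniform boundedness property of \citet{CZ}. \citet{HL} extend such guarantees to heavy-tailed vectors. To our knowledge, the best previous bound on the failure probability for $nr\ll m\ll n^2$ is $e^{-cm}$. For dense Gaussian sensing matrices, failure probabilities are given exactly by conic integral geometry \citep{ALMT}. That theory needs a uniformly oriented null space, which rank-one measurements do not have. The location of the transition at $m\asymp nr$, studied by \citet{ASH}, is a different question from ours.

\parheading{Adversarial Erasures and Errors.} \citet{DLBB} show that random compressive sensing matrices tolerate the deletion of any sufficiently small set of rows. \citet{Hand} shows that a variant of PhaseLift tolerates a small constant fraction of arbitrary errors. In these results most of the measurements stay intact. We know of no earlier threshold for \eqref{eq:feasible} when a vanishing fraction is retained.

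\parheading{Ellipsoid Fitting.} The problem of passing an ellipsoid through Gaussian points in $\R^d$ originates with \citet{SCPW}. Following \citet{BM}, its threshold $d^2/4$ was established by \citet{MW}, \citet{KS} and \citet{CPTX}. We borrow two strategies from this work. Like \citet{MW}, we split a candidate matrix into a low-rank part and a diffuse part, and compare the latter with a Gaussian model through a free energy, as in \citet{BM}. Like \citet{KS}, we obtain exact solutions by correcting approximate ones. Those papers impose all of $\Theta(d^2)$ constraints. Here the constraints are selected together with the matrix, so comparison errors must be small relative to the $o(N)$ selected constraints. We also need the asymptotics of events of superexponentially small probability.

\section{Rank-One Matrix Sensing with Erasures}

Throughout, the $z_i$ are independent $\cN(0,I_n)$ vectors. Rescaling them does not change \eqref{eq:feasible}, so our theorems also hold for uniform vectors on the sphere. We study two quantities:
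\begin{align*}
\agr(X_0)&=\max_{X\succeq0,\ X\ne X_0}\#\{i\in[N]:z_i^\top Xz_i=z_i^\top X_0z_i\},\\
\fail(X_0)&=\Pr\big(F_{[m]}(X_0)\ne\{X_0\}\big).
\end{align*}
Every set of more than $\agr(X_0)$ measurements determines $X_0$, and some set of exactly that size does not. Let $\agr_r$ be the maximum of $\agr(X_0)$ over all PSD matrices of rank at most $r$. Let $\fail_r$ be the probability that $F_{[m]}(X_0)\ne\{X_0\}$ for at least one such matrix. Almost surely, any $n(n+1)/2$ of the matrices $z_iz_i^\top$ span the symmetric matrices, so $\agr_r<n(n+1)/2$.

Our constants involve the density $f_r$ of the $\chi^2_r$ distribution, through
\begin{equation}
\phi_r=\max_{t>0}\,tf_r(t)=rf_r(r)=\frac{(r/2e)^{r/2}}{\Gamma(r/2)}.
\end{equation}
We have $\phi_1^2=1/(2\pi e)$, and $\phi_r^2\sim r/(4\pi)$ as $r\to\infty$. In particular $\phi_r\asymp\sqrt r$.

\subsection{Where Wrong Matrices Come From}\label{sec:mechanism}

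Fix $X_0\succeq0$ of rank $r$. Write $z_i=(u_i,w_i)$, where $u_i$ lies in the range of $X_0$ and $w_i$ in its kernel, which has dimension $d=n-r$. Put $x_i=\|u_i\|_2^2/r-1$. These numbers are independent of the $w_i$.

\begin{lemma}\label{lem:wrong}
Suppose $A\succeq0$ is a $d\times d$ matrix with $\tr A=1$ and $w_i^\top Aw_i=1+x_i$ for all $i\in S$. Then $F_S(X_0)$ contains a matrix $X\ne X_0$ that is a convex combination of orthogonal conjugates of $X_0$.
\end{lemma}
\begin{proof}
The block diagonal matrix $H=(-I_r)\oplus rA$ has trace zero, and $z_i^\top Hz_i=0$ for $i\in S$. Let $\epsilon$ be the least positive eigenvalue of $X_0$ divided by $r+1$. Then $X=X_0+\epsilon H$ is PSD. Its $r$ largest eigenvalues are those of $X_0$ lowered by $\epsilon$, and its trace is $\tr X_0$. Its spectrum is therefore majorized by that of $X_0$, and so is a convex combination of permutations of it.
\end{proof}

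The next result says when such an $A$ exists. It is proved in Appendix~\ref{app:fit}.

\begin{prop}\label{prop:fit}
Let $d\to\infty$ and $m=o(d^2)$, and let $w_1,\dots,w_m$ be independent $\cN(0,I_d)$ vectors. Let $x\in\R^m$ be deterministic, with $\|x\|_\infty\to0$ and $\limsup\|x\|_2^2/d<4$. With high probability there is $A\succeq0$ with $\tr A=1$ and $w_i^\top Aw_i=1+x_i$ for all $i\in[m]$.
\end{prop}

An adversary should thus keep the $m$ indices with the smallest $|x_i|$. The density of $x_i$ at zero is $\phi_r$, so these values fill an interval of half-width about $m/(2\phi_rN)$. Their squares sum to about $m^3/(12\phi_r^2N^2)$, which stays below $4n$ as long as $m^3<48\phi_r^2nN^2$. When $r=1$, this strategy keeps the measurements whose values are closest to their expectation.

\section{Main Results}

The strategy just described is asymptotically optimal. This remains so if the adversary may choose $X_0$ after seeing the sensing vectors.

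\begin{theorem}\label{thm:erasure}
Let
\[
m_*=\big(48\,\phi_r^2\,nN^2\big)^{1/3},
\]
and suppose that $N/(nr)\to\infty$ and $m_*/n^2\to0$. For any deterministic $X_0\succeq0$ of rank $r$,
\[
\frac{\agr(X_0)}{m_*}\to1\qquad\text{and}\qquad\frac{\agr_r}{m_*}\to1\qquad\text{in probability.}
\]
The upper bounds do not require $m_*/n^2\to0$.
\end{theorem}

The same mechanism determines the failure probability when nothing is erased.

\begin{theorem}\label{thm:failure}
Suppose that $m/(nr)\to\infty$ and $m/n^2\to0$. For any deterministic $X_0\succeq0$ of rank $r$, both $\fail(X_0)$ and $\fail_r$ are of the form
\[
\left(\frac{(8\pi e+o(1))\,\phi_r^2\,n}{m}\right)^{m/2}.
\]
The upper bounds do not require $m/n^2\to0$.
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}. Since they hold along every admissible sequence, they give bounds for finite sizes.

\begin{coro}\label{cor:finite}
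For all $n,r,m$, we have $\fail_r\le(Cnr/m)^{m/2}$. If $n\ge Cr$, $N\ge Cnr$ and $\rank X_0=r$, then with probability at least $0.99$,
\[
c\min\{(nrN^2)^{1/3},n^2\}\le\agr(X_0)\le\agr_r\le C\min\{(nrN^2)^{1/3},n^2\}.
\]
\end{coro}
\begin{proof}
Counterexamples to the first claim with $C\to\infty$ would have $m/(nr)\to\infty$, contradicting Theorem~\ref{thm:failure}. In the same way, Theorem~\ref{thm:erasure} provides $c_0>0$ with the following property. If $N\ge nr/c_0$, then $\agr_r\le2m_*$ with probability at least $0.995$. If also $m_*\le c_0n^2$, then $\agr(X_0)\ge m_*/2$ with probability at least $0.995$. For larger $N$, use the monotonicity of $\agr(X_0)$ in $N$ and the bound $\agr_r\le n^2$.
\end{proof}

\begin{remark}
Exact uniqueness is much more probable than stability. With probability at least $(c\epsilon)^m$, the first coordinates of $z_1,\dots,z_m$ are all at most $\epsilon$ in absolute value. The measurements of $e_1e_1^\top$ and of $0$ then differ by at most $\epsilon^2$. Hence any lower restricted isometry bound, or noise bound, with fixed constants fails with probability at least $e^{-Cm}$. Theorem~\ref{thm:failure} cannot be obtained by conditioning on such a property.
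\end{remark}

\section{Applications}

We record three consequences before turning to the proofs.

\subsection{Convex Spectral Penalties Do Not Improve the Constants}

\citet{RSK} observe that trace minimization can improve on the sampling rate of feasibility by at most a constant factor. In our two problems the factor is one. Say that a penalty $f$ \emph{recovers} $X_0$ from $S$ if $X_0$ is the unique minimizer of $f$ on $F_S(X_0)$.

\begin{coro}\label{cor:penalty}
Let $f$ be convex and invariant under orthogonal conjugation. Theorems~\ref{thm:erasure} and~\ref{thm:failure} remain true if the event $F_S(X_0)\neq\{X_0\}$ is replaced by the event that $f$ does not recover $X_0$ from $S$.
\end{coro}
\begin{proof}
Every penalty succeeds on a singleton. The lower bounds in both theorems are proved through Lemma~\ref{lem:wrong}, whose matrix satisfies $f(X)\le f(X_0)$.
\end{proof}

\subsection{PhaseLift Fails with Superexponentially Small Probability}

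Taking $r=1$ and $f=\tr$ gives real PhaseLift \citep{CSV}. For $n\ll m\ll n^2$, its failure probability is
\[
\big((4+o(1))\,n/m\big)^{m/2},
\]
for one signal and for all signals at once. This replaces the bound $O(e^{-\gamma m})$ for exact recovery in \citet{CL}. For $n\ll N\ll n^{5/2}$, the number of measurements that must survive an adversarial erasure is asymptotic to $(24nN^2/(\pi e))^{1/3}\approx1.41\,(nN^2)^{1/3}$.

\subsection{Overparameterization Is Costly on Selected Data}

A quadratic network with weights $U\in\R^{n\times p}$ computes $z^\top UU^\top z$. \citet{RSK} show that $O(nr)$ random samples identify a teacher of width $r$, regardless of the width $p\ge r$ of the student. On selected samples the width matters.

Almost surely, \emph{any} $n(p+r)$ of the $N$ samples force an interpolating student to compute the teacher's function. Indeed, the complex symmetric matrices of rank at most $p+r$ form an algebraic cone of dimension at most $n(p+r)$. A fixed $H\neq0$ has $z^\top Hz\ne0$ almost surely, so each new equation lowers the dimension of the solution cone until only $0$ remains. There are finitely many subsets, so this holds for all of them at once.

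Thus any $2nr$ samples suffice for $p=r$, while $p=n$ needs $(1+o(1))m_*$ in the regime of Theorem~\ref{thm:erasure}. For $r=1$ and $N=n^2$, these numbers are $2n$ and about $1.41\,n^{5/3}$.

\section{Proofs of Theorems~\ref{thm:erasure} and~\ref{thm:failure}}\label{sec:proof}

We first derive the lower bounds from Proposition~\ref{prop:fit}. For the upper bounds, we reduce all wrong matrices to $e^{o(m)}$ templates. In each template a diffuse PSD matrix must reproduce independent targets whose density is at most $(1+o(1))\phi_r$. We bound the probability of doing so by a volume, and the number of reproducible targets by a Gaussian comparison. Standard tools are stated in Appendix~\ref{app:tools}. Given $m$, we write
\[
\alpha=\frac m{nr}\to\infty,\qquad h=\sqrt{\frac nm}=\frac1{\sqrt{r\alpha}},\qquad\text{so that}\quad\phi_rh\asymp\alpha^{-1/2}.
\]
If $m\asymp m_*$, then $\alpha\asymp(N/nr)^{2/3}$, $N\asymp m\sqrt\alpha$ and $N\phi_rh\asymp m$.

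\subsection{Constructing Wrong Matrices}\label{sec:lower}

Use the notation of Section~\ref{sec:mechanism}. The hypotheses of either theorem imply $r=o(n)$, so $d\sim n$. The density of $x_i$ is
\begin{equation}\label{eq:xdensity}
\phi_r(1+x)^{r/2-1}e^{-rx/2}=(1+o(1))\phi_r\qquad\text{uniformly for }|x|\le h\alpha^{1/4}.
\end{equation}
Proposition~\ref{prop:fit} holds along every deterministic sequence, so we may apply it conditionally on the $x_i$.

For Theorem~\ref{thm:erasure}, fix $\epsilon\in(0,1)$. Set $m=(1-\epsilon)m_*$, $\theta=m/(2\phi_rN)\asymp h$ and $S=\{i\in[N]:|x_i|\le\theta\}$. By \eqref{eq:xdensity} and Chebyshev's inequality, with high probability
\[
|S|=(1+o(1))m,\qquad\sum_{i\in S}x_i^2=(1+o(1))\frac{m\theta^2}3=(4+o(1))(1-\epsilon)^3n.
\]
Proposition~\ref{prop:fit} and Lemma~\ref{lem:wrong} give $\agr(X_0)\ge|S|$ with high probability.

For Theorem~\ref{thm:failure}, fix $\gamma\in(0,2)$. The law $\cN(0,\gamma^2h^2I_m)$ gives mass $e^{-o(m)}$ to the cube $\|x\|_\infty\le h\alpha^{1/4}$. Conditionally on the cube its coordinates are independent, and $\|x\|_2^2=(\gamma^2+o(1))n$ with high probability. On the resulting subset $\Omega$ of the cube, the Gaussian density is $e^{o(m)}(2\pi e\gamma^2h^2)^{-m/2}$. This bounds $\vol\Omega$ from below, and \eqref{eq:xdensity} yields
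\[
\Pr\big((x_i)_{i\le m}\in\Omega\big)\ge e^{-o(m)}\big(2\pi e\gamma^2\phi_r^2h^2\big)^{m/2}.
\]
On this event, Proposition~\ref{prop:fit} and Lemma~\ref{lem:wrong} produce a wrong matrix with conditional probability $1-o(1)$. Letting $\gamma\uparrow2$ proves the lower bound.

\subsection{Reducing to Few Templates}

For the upper bounds we may assume $m\le n^2$, since otherwise any $m$ measurements determine every symmetric matrix. Then $r\alpha\le n$. Set
\[
k=\lceil r\alpha^{3/4}\rceil,\qquad K=\lceil r\alpha^{4/5}\rceil=o(n),\qquad\eta=2\alpha^{-1/8},\qquad s=\lceil(1-2\eta)m\rceil.
\]
For a square matrix $A$, let $\Phi_i(A)=z_i^\top Az_i-\tr A$.

\begin{defn}
A \emph{template} is a triple $(E,Q,t)$. Here $E\subset\R^n$ is a subspace of dimension at most $K$, $Q$ is a symmetric matrix with range in $E$ and at most $r$ negative eigenvalues, and $|t-1|\le\eta$. Its \emph{targets} and its \emph{diffuse matrices} are
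\[
\xi_i=z_i^\top Qz_i+t,\qquad\cD_E=\{D:\ 0\preceq D\preceq P_{E^\perp}/k,\ \tr D=1\}.
\]
We say that $D\in\cD_E$ \emph{matches} the index $i$ if
\begin{equation}\label{eq:match}
|\xi_i|\le\eta,\qquad|\xi_i+\Phi_i(D)|\le\eta h,\qquad\|z_i\|_2\le2\sqrt n.
\end{equation}
Let $J=J(E,Q,t)$ be the largest number of indices in $[N]$ matched by a single $D\in\cD_E$.
\end{defn}

\begin{lemma}\label{lem:templates}
Suppose $\alpha\to\infty$, $m\le n^2$ and $m\le N\le\alpha m$. There is a deterministic family of $e^{o(m)}$ templates such that, outside an event of probability at most $\alpha^{-3m/4}$, the inequality $\agr_r\ge m$ implies $J\ge s$ for a template in the family.
\end{lemma}

The proof is in Appendix~\ref{app:templates}. The restriction on negative eigenvalues enters through the following bound.

\begin{lemma}\label{lem:density}
If $Q$ has at most $r$ negative eigenvalues, then $z_i^\top Qz_i$ has density at most $\phi_r/|v|$ at each $v<0$. Hence the targets of a template have density at most $\bar\phi=\phi_r/(1-2\eta)$ on $[-\eta,\eta]$.
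\end{lemma}
\begin{proof}
Write $z_i^\top Qz_i=Y_+-Y_-$ using the positive and negative parts of $Q$. The variables $Y_\pm\ge0$ are independent, and we may assume $Y_-\not\equiv0$. Padding with zero coefficients, $Y_-$ has the law of $\sum_{j\le r}\lambda_jg_j^2$ with $\lambda_j\ge0$ and $g$ standard Gaussian. In polar coordinates this is a $\chi_r^2$ variable times an independent positive variable $b$. Its density at $u$ is $\E[f_r(u/b)/b]\le\phi_r/u$. The density of $Y_+-Y_-$ at $v<0$ is thus at most $\E[\phi_r/(|v|+Y_+)]\le\phi_r/|v|$.
\end{proof}

In the next two subsections we fix a template; all estimates are uniform in it. We now write $w_i=P_{E^\perp}z_i$ and identify $E^\perp$ with $\R^d$, where $n/2\le d\le n$. For a matrix $A$ on $E^\perp$, the variable $\Phi_i(A)$ depends only on $w_i$, which is independent of $\xi_i$.

\subsection{The Volume of Matchable Targets}

\begin{prop}\label{prop:volume}
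If $N=m$, then $\Pr(J\ge s)\le\big((8\pi e+o(1))\phi_r^2h^2\big)^{m/2}$.
\end{prop}
\begin{proof}
There are $e^{o(m)}$ subsets of $[m]$ of size $s$, so it suffices to bound the probability that some $D$ matches all of $[s]$. Let $\bar w_i$ be the point nearest to $w_i$ in the ball of radius $2\sqrt n$. On the event in question, $(\xi_i)_{i\le s}$ belongs to the compact convex set
\[
L=\big\{x\in[-\eta,\eta]^s:\ \text{some }D\in\cD_E\text{ has }|x_i+\bar w_i^\top D\bar w_i-1|\le\eta h\text{ for all }i\le s\big\}.
\]
Given $w=(w_i)_{i\le s}$, this has probability at most $\bar\phi^{\,s}\vol L$.

Let $g\sim\cN(0,I_s)$ and $y_i=-g_i\one\{|g_i|\le h^{-1/2}\}$, and define
\[
\Lambda(w)=\E_g\sup_{D\in\cD_E}\sum_{i\le s}y_i(\bar w_i^\top D\bar w_i-1).
\]
If $L$ is nonempty, then
\begin{equation}\label{eq:width}
\E_g\sup_{x\in L}\langle g,x\rangle\le\Lambda(w)+\eta hs+\eta se^{-1/(2h)}=\Lambda(w)+o(\sqrt{nm}).
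\end{equation}
Replacing $\bar w_i$ by $w_i$ changes $\E\Lambda$ by at most $Csne^{-cn}=o(1)$. Lemma~\ref{lem:edge} in Appendix~\ref{app:tools} therefore gives
\[
\E\Lambda\le2\sqrt{ns}+C(\sqrt s+nh^{-1/2})+o(1)=(2+o(1))\sqrt{nm}.
\]
Every $D\in\cD_E$ has $\|D\|_F\le k^{-1/2}$. The $y_i$ are independent and centered with variance at most one, so
\[
|\Lambda(w)-\Lambda(w')|\le k^{-1/2}\,\E_g\Big\|\sum_iy_i(\bar w_i\bar w_i^\top-\bar w_i'\bar w_i'^\top)\Big\|_F\le4\sqrt{n/k}\,\Big(\sum_i\|w_i-w_i'\|_2^2\Big)^{1/2}.
\]
By Gaussian concentration, $\Lambda\le\E\Lambda+\eta\sqrt{nm}$ except with probability $e^{-\eta^2km/32}\le\alpha^{-m}$. Outside that event, \eqref{eq:width} and Urysohn's inequality give
\[
(\vol L)^{1/s}\le(1+o(1))\frac{\sqrt{2\pi e}}s\cdot2\sqrt{nm}=(1+o(1))\sqrt{8\pi e}\,h.
\]
The probability of matching $[s]$ is thus at most $\alpha^{-m}+((1+o(1))\sqrt{8\pi e}\,\phi_rh)^s$. The claim follows because $\phi_rh\asymp\alpha^{-1/2}$ and $(m-s)\log\alpha=o(m)$.
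\end{proof}

\subsection{The Number of Matchable Targets}

A union bound over subsets would now give the order of the erasure threshold, with $8\pi e^3$ in place of $48$. The sharp constant needs another argument.

\begin{prop}\label{prop:count}
If $m_*\le m\le3m_*$, then $\E J\le(1+o(1))m_*$.
\end{prop}
\begin{proof}
Fix $a\in(0,1/4)$ and a smooth function $\psi$ with $\one_{[-a/2,a/2]}\le\psi\le\one_{[-a,a]}$. Define
\[
\psi_i(v)=\one\{|\xi_i|\le\eta\}\,\psi\Big(\frac{\xi_i+v}h\Big),\qquad
\cA=\Big\{B-\frac adI_d:\ 0\preceq B\preceq\frac3kI_d,\ \tr B\le1+2a\Big\}.
\]
Every $A\in\cA$ satisfies $\|A\|\le3/k$ and $\|A\|_*\le1+3a$.

\parheading{Step 1: bounding $J$ by a free energy.} We combine Maurey's sampling argument with a change of measure in the PAC-Bayesian style \citep{Catoni}. Let $p=\lceil C_1a^{-3}h^{-2}\rceil$ for a large absolute constant $C_1$. For $V\in\R^{d\times p}$, put $\widehat A(V)=VV^\top/p-(a/d)I$. Let $A(V)=\widehat A(V)$ if this matrix lies in $\cA$, and $A(V)=-(a/d)I$ otherwise.

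Let $\mu$ be the law of $V$ with independent $\cN(0,(1+a)I/d)$ columns. Fix the data and a matrix $D$ attaining $J$. Let $\mu_D$ be the law with independent $\cN(0,\Sigma)$ columns, where $\Sigma=D+(a/d)I$. The two covariances have equal traces, so
\[
\mathrm{KL}(\mu_D\,\|\,\mu)=-\frac p2\log\det\frac{d\,\Sigma}{1+a}\le\frac{pd}2\log\frac{1+a}a\le C_am.
\]
We have $\|\Sigma\|\le2/k$ and $p/k\to\infty$. The bound $\E\|V\|\le\sqrt{p\|\Sigma\|}+\sqrt{\tr\Sigma}$ and Gaussian concentration show that $\|VV^\top/p\|\le3/k$ with high probability under $\mu_D$. The trace of $VV^\top/p$ has mean $1+a$ and variance $2\|\Sigma\|_F^2/p=o(1)$. Hence $A(V)=\widehat A(V)$ with $\mu_D$-probability $1-o(1)$.

If $D$ matches $i$, then $w_i^\top\Sigma w_i\le C$ by \eqref{eq:match}, and so
\[
\E_{\mu_D}\big(\Phi_i(\widehat A(V))-\Phi_i(D)\big)^2\le\frac4p\big((w_i^\top\Sigma w_i)^2+\|\Sigma\|_F^2\big)\le\frac Cp.
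\]
For $C_1$ large, this difference exceeds $ah/4$ in absolute value with probability at most $a$. Thus $\E_{\mu_D}\psi_i(\Phi_i(A(V)))\ge1-2a$ for every matched index, once $\alpha$ is large. Take $\beta=C_a/a$. The Gibbs variational inequality $\log\int e^F d\mu\ge\E_{\mu_D}F-\mathrm{KL}(\mu_D\|\mu)$ yields
\begin{equation}\label{eq:gibbs}
(1-2a)J\le am+\frac1\beta\log\int\exp\Big(\beta\sum_{i\le N}\psi_i\big(\Phi_i(A(V))\big)\Big)d\mu(V).
\end{equation}

\parheading{Step 2: passing to Gaussian matrices.} Let $G_i$ be independent centered symmetric Gaussian matrices, independent of the data, with $\E\langle G_i,A\rangle\langle G_i,A'\rangle=2\tr(AA')$ for symmetric $A,A'$. For $\theta\in[0,1]$ put
\[
U_i(A)=\sqrt\theta\,\Phi_i(A)+\sqrt{1-\theta}\,\langle G_i,A\rangle,\qquad
\cF(\theta)=\frac1\beta\E\log\int\exp\Big(\beta\sum_i\psi_i\big(U_i(A(V))\big)\Big)d\mu(V).
\]
Let $\langle\cdot\rangle_\theta$ average over independent draws $A,A'$ from the corresponding Gibbs measure. We differentiate in $\theta$ and integrate by parts in $G_i$ and $w_i$. For $w_i$ we use the identity $\E[\Phi_i(A)F(w_i)]=\E\langle Aw_i,\nabla F(w_i)\rangle$, as in the Malliavin--Stein method \citep{NP}. Since $\nabla_{w_i}U_i(A')=2\sqrt\theta A'w_i$, the two integrations produce the factors $w_i^\top AA'w_i$ and $-\tr(AA')$. Therefore
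\[
\cF'(\theta)=\sum_i\E\Big\langle(\psi_i''+\beta\psi_i'^2)(U_i(A))\,\Phi_i(A^2)-\beta\,\psi_i'(U_i(A))\,\psi_i'(U_i(A'))\,\Phi_i(AA')\Big\rangle_\theta.
\]
The coefficients of $\Phi_i$ here are at most $C_ah^{-2}$ in absolute value. They vanish unless $|\xi_i|\le\eta$ and $|\xi_i+U_i(A)|\le h$.

The Gibbs measure has density at most $e^\beta$ with respect to the Gibbs measure with the $i$th term omitted, and the latter is independent of $(\xi_i,w_i,G_i)$. After taking absolute values, we may thus treat $A,A'$ as fixed at the cost of a factor $e^{2\beta}$. Integrating first over $\xi_i$ gains a factor $2h\bar\phi$, by Lemma~\ref{lem:density}. Moreover $\E|\Phi_i(AA')|\le\sqrt2\|AA'\|_F\le Ck^{-3/2}$. Hence
\begin{equation}\label{eq:interp}
|\cF(1)-\cF(0)|\le C_a\,(N\phi_rh)\,h^{-2}k^{-3/2}\le C_a\,m\,\alpha^{-1/8}.
\end{equation}
Also $\cF(0)\le\E J'$, where
\[
J'=\max_{A\in\cA}\#\{i\in[N]:\ |\xi_i|\le\eta,\ |\xi_i+\langle G_i,A\rangle|\le ah\}.
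\]

\parheading{Step 3: the Gaussian count.} Let $\ell=\lceil(1+5a)m_*\rceil$. Given the targets, let $\cC$ be the closed set of $v\in\R^N$ for which at least $\ell$ indices satisfy $|\xi_i|\le\eta$ and $|\xi_i+v_i|\le ah$. Lemma~\ref{lem:gordon}, which requires no convexity, gives
\begin{equation}\label{eq:gordonuse}
\Pr(J'\ge\ell)\le2\,\Pr\Big(\inf_{\sigma\ge0}\dist(\sigma g,\cC)\le\sup_{A\in\cA}\langle G_1,A\rangle\Big),
\end{equation}
where $g\sim\cN(0,I_N)$ is independent of everything else. With high probability $\|G_1\|\le(2+o(1))\sqrt n$, and then the supremum is at most $2(1+4a)\sqrt n$.

The planar sets $\{(\xi,g):|\xi|\le\eta,\ |\xi+\sigma g|\le u\}$ have bounded VC dimension, and each has probability at most $2u\bar\phi$. Since $\sqrt N=o(m)$, with high probability
\[
\#\{i:|\xi_i|\le\eta,\ |\xi_i+\sigma g_i|\le u\}\le2u\bar\phi N+o(m)\qquad\text{for all }\sigma,u\ge0.
\]
The $j$th smallest of these residuals is then at least $(j-o(m))/(2\bar\phi N)$. Any $\ell$ of them have sum of squares at least
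\[
(1-o(1))\frac{\ell^3}{12\phi_r^2N^2}=(4-o(1))\,n\,(\ell/m_*)^3.
\]
Subtract $ah\sqrt\ell\le a\sqrt n\,(\ell/m_*)^{3/2}$ from the square root. This shows that, for every $\sigma$,
\[
\dist(\sigma g,\cC)\ge(2-a-o(1))(1+5a)^{3/2}\sqrt n>2(1+4a)\sqrt n.
\]
So \eqref{eq:gordonuse} tends to zero. As $J'$ is a configuration function (Appendix~\ref{app:tools}), its variance is at most its mean, and it follows that $\E J'\le(1+o(1))\ell$. Together with \eqref{eq:gibbs} and \eqref{eq:interp}, this gives $(1-2a)\E J\le(1+8a+o(1))m_*$. Now let $a\downarrow0$.
\end{proof}

\subsection{Concluding the Proofs}

The lower bounds were proved in Section~\ref{sec:lower}. For the upper bound in Theorem~\ref{thm:failure}, take $N=m$, so that $\fail_r=\Pr(\agr_r\ge m)$. Lemma~\ref{lem:templates} and Proposition~\ref{prop:volume} give
\[
\fail(X_0)\le\fail_r\le\alpha^{-3m/4}+e^{o(m)}\big((8\pi e+o(1))\phi_r^2n/m\big)^{m/2}.
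\]
The first term is negligible, because $\phi_r^2n/m\asymp1/\alpha$.

For Theorem~\ref{thm:erasure}, fix $\epsilon\in(0,1)$ and take $m=\lceil(1+\epsilon)m_*\rceil$. Eventually $m\le N\le\alpha m$, and Proposition~\ref{prop:count} gives $s-\E J\ge\epsilon m_*/2$ for every template. Since $J$ is a configuration function, \eqref{eq:config} yields $\Pr(J\ge s)\le e^{-c\epsilon^2m}$. By Lemma~\ref{lem:templates},
\[
\Pr(\agr_r\ge m)\le\alpha^{-3m/4}+e^{o(m)-c\epsilon^2m}\to0.
\]
Since $\agr(X_0)\le\agr_r$, both theorems follow.\hfill$\blacksquare$

\section{Conclusion}

Positivity identifies a rank-$r$ matrix from every subset of $N$ Gaussian rank-one measurements whose size exceeds a threshold of order $(nrN^2)^{1/3}$. For a fixed subset, it fails with superexponentially small probability. Between the scales $nr$ and $n^2$ we found the leading constants in both statements, and convex spectral regularization changes neither. We have not determined the constants at the two end scales, and our results concern noiseless measurements only.

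\appendix
\section*{Appendix}

We first state the standard results that we use. We then prove Lemma~\ref{lem:templates} and Proposition~\ref{prop:fit}.

\section{Standard Tools}\label{app:tools}

We use Gaussian concentration, norm bounds for Gaussian matrices, volumetric nets, and the Bernstein and Hanson--Wright inequalities without further comment; see \citet{Vershynin}. We also use the following facts.

\parheading{Volume.} Urysohn's inequality \citep{Pisier} states that a nonempty compact $L\subset\R^s$ satisfies $(\vol L/\vol B_2^s)^{1/s}\le\E\sup_{x\in L}\langle g,x\rangle/\E\|g\|_2$. Here $g$ is standard Gaussian, and the unit ball has $(\vol B_2^s)^{1/s}\sim\sqrt{2\pi e/s}$.

\parheading{Small balls.} For symmetric $Q\neq0$ and $t\in\R$, the inequality of \citet{CW} gives $\Pr(|\Phi_i(Q)+t|\le u\|Q\|_F)\le C\sqrt u$.

\parheading{Uniform counts.} For $N$ i.i.d.\ points and a class of sets of bounded VC dimension, the largest deviation of a count from its mean has expectation $O(\sqrt N)$ \citep[Section~8.3]{Vershynin}.

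\parheading{Configuration functions.} Let $J$ be the largest size of a subfamily of independent variables having a given property, where the property passes to subfamilies. Then \citep[Section~3.3 and Theorem~6.12]{BLM}
\begin{equation}\label{eq:config}
\operatorname{Var}J\le\E J,\qquad\Pr(J\ge\E J+u)\le\exp\Big(-\frac{u^2}{2\E J+2u/3}\Big).
\end{equation}

The next lemma is a form of the comparison theorem of \citet{Gordon}.

\begin{lemma}\label{lem:gordon}
Let $T\subset\R^q$ be compact and $\cC\subset\R^N$ closed. Let $\Gamma\in\R^{N\times q}$, $g\in\R^N$ and $g'\in\R^q$ have independent standard Gaussian entries. Then
\[
\Pr(\Gamma x\in\cC\text{ for some }x\in T)\le2\,\Pr\big(\dist(\|x\|_2g,\cC)\le\langle g',x\rangle\text{ for some }x\in T\big).
\]
\end{lemma}
\begin{proof}
By exhaustion, assume $\cC$ is compact. For unit vectors $v$ and an independent $g_0\sim\cN(0,1)$, set $X_{x,v}=v^\top\Gamma x+\|x\|_2g_0$ and $Y_{x,v}=\|x\|_2\langle g,v\rangle-\langle g',x\rangle$. Then
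\[
\E X_{x,v}X_{x',v'}-\E Y_{x,v}Y_{x',v'}=(1-\langle v,v'\rangle)(\|x\|_2\|x'\|_2-\langle x,x'\rangle).
\]
This is nonnegative, and it is zero when $x=x'$. By Gordon's theorem, the event
\[
\min_{x\in T,\,b\in\cC}\ \max_{\|v\|_2=1}\big(X_{x,v}-\langle v,b\rangle\big)\le0
\]
is at most as probable as the same event for $Y$, which is the event on the right of the lemma. The event for $X$ occurs whenever $\Gamma x\in\cC$ for some $x\in T$ and $g_0\le0$.
\end{proof}

\begin{lemma}\label{lem:edge}
For independent $w_i\sim\cN(0,I_d)$ and a fixed vector $y$, the matrix $M=\sum_iy_i(w_iw_i^\top-I)$ satisfies
\[
\E\big(\|M\|-2\sqrt d\,\|y\|_2\big)_+\le C\big(\|y\|_2+d\|y\|_\infty\big).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:gordon} to the unit sphere and $\cC=\{v:\sum_iy_i(v_i^2-1)\ge u\}$. Expanding the squares gives $\Pr(\lambda_{\max}(M)\ge u)\le2\Pr(Y\ge u)$, where
\[
Y=\sum_iy_i(g_i^2-1)+2\|(y_ig_i)_i\|_2\|g'\|_2+\|y\|_\infty\|g'\|_2^2.
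\]
In $L^2$, the variable $\|(y_ig_i)_i\|_2$ is within $\sqrt2\|y\|_\infty$ of $\|y\|_2$, and $\|g'\|_2$ is within $\sqrt2$ of $\sqrt d$. Hence $\E|Y-2\sqrt d\|y\|_2|\le C(\|y\|_2+d\|y\|_\infty)$. Integrate over $u\ge2\sqrt d\|y\|_2$, and repeat with $-y$.
\end{proof}

\section{Proof of Lemma~\ref{lem:templates}}\label{app:templates}

\parheading{Two likely events.} Except with probability $e^{-c\alpha^{1/8}m}$, we have
\begin{equation}\label{eq:rub}
\sum_{i\in S}|\Phi_i(\Delta)|\le\alpha^{1/8}m\|\Delta\|_F\quad\text{for all }|S|=m\text{ and all symmetric }\Delta\text{ of rank at most }5K.
\end{equation}
Indeed, $\E e^{c|\Phi_i(\Delta)|}\le2$ when $\|\Delta\|_F=1$. For fixed $S$ and $\Delta$, the sum therefore exceeds $\alpha^{1/8}m/2$ with probability at most $2^me^{-c\alpha^{1/8}m}$. Take a union bound over at most $(e\alpha)^m$ sets $S$ and a $1/4$-net of size $e^{CnK}$. Passing from the net to all $\Delta$ costs a factor of at most two, since the approximation error is a sum of two matrices of rank at most $5K$ and norm at most $1/4$.

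A matrix with $0\preceq D\preceq I/k$ and $\tr D\le1$ is a convex combination of matrices $P/k$, with $P$ a projector of rank at most $k$. For such $D$, \eqref{eq:rub} implies
\begin{equation}\label{eq:diffuse}
\sum_{i\in S}|\Phi_i(D)|\le\alpha^{1/8}m/\sqrt k\le\alpha^{-1/4}m/\sqrt r.
\end{equation}

Next, $\Pr(\|z_i\|_2>2\sqrt n)\le e^{-n/2}$ and $n\ge\alpha$. So at most $\eta m$ of the $N$ vectors have norm above $2\sqrt n$, except with probability $(e\alpha\eta^{-1}e^{-n/2})^{\eta m}\le\alpha^{-m}$. We assume both events from now on.

\parheading{Cutting the spectrum.} Suppose that $X\ne X_0$ agrees with $X_0$ on a set $S$ of size $m$, where both are PSD and $\rank X_0\le r$. Let $H=(X-X_0)/\|X-X_0\|_F$. Then $z_i^\top Hz_i=0$ for $i\in S$. The form $H$ is nonnegative on $\ker X_0$, so it has at most $r$ negative eigenvalues.

List its positive eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros. Put $\tau_j=\sum_{l>j}\lambda_l$ and $\tau_*=\sqrt r\,\alpha^{-5}$. Let $j\ge k$ be the first index for which
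\[
k\lambda_{j+1}\le\tau_j\qquad\text{or}\qquad\tau_j\le\tau_*.
\]
If $j>k$, then $\tau_k<k\lambda_{k+1}\le\sqrt k\le\alpha^6\tau_*$, and $\tau_{l+1}<(1-1/k)\tau_l$ for $k\le l<j$. Thus $j\le k+1+6k\log\alpha$ in all cases, and $r+j+k\le K$ for large $\alpha$.

\parheading{Case 1: $\tau_j\le\tau_*$.} We show that this case is improbable. Write $H=Q_0+D_0$, where $Q_0$ carries the negative eigenvalues and the first $j+k$ positive ones. Then $0\preceq D_0\preceq\tau_*I/k$ and $\tr D_0\le\tau_*$. In particular $\|D_0\|_F\le\alpha^{-5}$.

Choose $Q$ within $\alpha^{-5}$ of $Q_0$ from a fixed Frobenius net of the symmetric matrices of rank at most $K$ and norm in $[1/2,1]$. Choose $t$ within $\alpha^{-4}$ of $\tr H$ from a fixed grid in $[-\sqrt n,\sqrt n]$. There are at most $e^{CnK\log\alpha}=e^{o(m)}$ such pairs. By \eqref{eq:rub} and \eqref{eq:diffuse},
\[
\sum_{i\in S}|\Phi_i(Q)+\tr H|=\sum_{i\in S}|\Phi_i(H-Q)|\le2\alpha^{1/8-5}m.
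\]
So $|\Phi_i(Q)+t|\le2\alpha^{-4}$ for at least $\ell=\lceil0.9m\rceil$ indices. By the small-ball bound, the probability that any pair has this property is at most
\[
e^{o(m)}\binom N\ell(C\alpha^{-2})^\ell\le e^{o(m)}(C/\alpha)^{0.9m}.
\]
We exclude this event as well. The three excluded events have total probability at most $\alpha^{-3m/4}$.

\parheading{Case 2: $\tau_j>\tau_*$.} Now $k\lambda_{j+1}\le\tau_j$. Let $E_0$ be spanned by the eigenvectors of the negative eigenvalues and of the first $j$ positive ones. Then $H'=H/\tau_j$ equals $Q_0+D_0$, with $Q_0$ supported on $E_0$ and $D_0\in\cD_{E_0}$. Also $\|H'\|_F\le\alpha^5/\sqrt r$.

An operator norm net of orthonormal frames gives a fixed family of $e^{CnK\log\alpha}$ subspaces with the following property. For each $E_0$, some member $E$ has the same dimension and makes principal angles at most $\alpha^{-7}$ with $E_0$. Rotating through these angles gives an orthogonal $R$ with
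\[
RE_0=E,\qquad\|R-I\|\le\alpha^{-7},\qquad\rank(R-I)\le2K.
\]
For each $E$, fix an $(\alpha^{-2}/\sqrt r)$-net, in Frobenius norm, inside the set of symmetric matrices on $E$ with at most $r$ negative eigenvalues and norm at most $\alpha^5/\sqrt r$. Let $Q$ be a net point nearest to $RQ_0R^\top$. Put $D=RD_0R^\top\in\cD_E$ and
\[
\Delta=Q+D-H'=(Q-RQ_0R^\top)+(R-I)H'R^\top+H'(R-I)^\top.
\]
Then $\rank\Delta\le5K$ and $\|\Delta\|_F\le3\alpha^{-2}/\sqrt r=3h\alpha^{-3/2}$. It follows that $|\tr\Delta|\le\sqrt{5K}\|\Delta\|_F\le1/\alpha$. Choose $t$ within $h/\alpha$ of $1-\tr\Delta$ from a fixed grid in $[1-1/\alpha,1+1/\alpha]$. The triples $(E,Q,t)$ obtained in this way are templates, and there are $e^{o(m)}$ of them.

For $i\in S$, the equation $z_i^\top H'z_i=0$ reads
\[
\xi_i+\Phi_i(D)=\Phi_i(\Delta)+(t-1+\tr\Delta).
\]
By \eqref{eq:rub}, $|\Phi_i(\Delta)|\le h/\alpha$ for all but $3\alpha^{-3/8}m$ indices in $S$. By \eqref{eq:diffuse}, $|\Phi_i(D)|\le\eta/2$ for all but $\eta m/2$ of them. Discard these indices and those with $\|z_i\|_2>2\sqrt n$. At least $s$ indices remain, and each satisfies \eqref{eq:match}.\hfill$\blacksquare$

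\section{Correcting a Small Residual}\label{app:correct}

The following lemma is a variant of \citet[Theorem~1.9]{KS}, which treats $m\asymp d^2$ and has a logarithmic factor on the $\ell_\infty$ term. We include a proof of the form we need.

\begin{lemma}\label{lem:correct}
Let $m=o(d^2)$ and let $w_1,\dots,w_m$ be independent $\cN(0,I_d)$ vectors. With high probability, for every $e\in\R^m$ there is a symmetric $B$ with
\[
\tr B=0,\qquad w_i^\top Bw_i=e_i\ \text{ for all }i,\qquad d\|B\|\le C\big(\|e\|_\infty+\|e\|_2/\sqrt d\big).
\]
\end{lemma}
\begin{proof}
With high probability all $\|w_i\|_2^2/d$ lie in $[1/2,2]$, so we may replace $w_i$ by $v_i=\sqrt d\,w_i/\|w_i\|_2$. Put $M_y=\sum_iy_i(v_iv_i^\top-I)$ and $\nu(y)=\|M_y\|_*/d$. Define the norm
\[
\tn y=\max\{\langle y,e\rangle:\|e\|_\infty\le1,\ \|e\|_2\le\sqrt d\}=\min_{y=y'+y''}\big(\|y'\|_1+\sqrt d\,\|y''\|_2\big).
\]
The image of $\{B:\|B\|\le1/d\}$ under $B\mapsto(v_i^\top Bv_i-\tr B)_i$ has support function $\nu$. Replacing $B$ by its traceless part preserves its image and at most doubles its norm. It therefore suffices to prove that $\nu(y)\ge c\tn y$ for all $y$.

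\parheading{A fixed vector.} Fix $y$ and a symmetric matrix $B_0$. The variable $Z=\|B_0+M_y\|_*/d$ is a $(2\|y\|_2/\sqrt d)$-Lipschitz function of $(v_i)$. The logarithmic Sobolev inequality on a product of spheres of radius $\sqrt d$ gives
\begin{equation}\label{eq:sphere}
\Pr(|Z-\E Z|\ge u)\le2\exp(-cu^2d/\|y\|_2^2).
\end{equation}
Let $e$ attain $\tn y$. Bernstein's inequality and a net of the unit sphere give $\E\|M_e\|^2\le Cd^2$. By independence, $\E\langle B_0+M_y,M_e\rangle=(d^2-d)\tn y$, and the Cauchy--Schwarz inequality gives $\E Z^2\ge c\tn y^2$. By \eqref{eq:sphere}, $\operatorname{Var}Z\le C\|y\|_2^2/d\le C\tn y^2/d$. Hence
\begin{equation}\label{eq:mean}
\E Z\ge c\tn y\qquad\text{uniformly in }B_0.
\end{equation}

\parheading{A uniform upper bound.} We have $\E\nu(y)\le\E\|M_y\|_F/\sqrt d\le\sqrt d\|y\|_2$. Apply \eqref{eq:sphere} on a $1/2$-net of the Euclidean sphere, which has $5^m=e^{o(d^2)}$ points. This gives $\nu(y)\le4\sqrt d\|y\|_2$ for all $y$ with high probability. Since also $\nu(y)\le2\|y\|_1$,
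\begin{equation}\label{eq:nuupper}
\nu(y)\le4\tn y\qquad\text{for all }y.
\end{equation}

\parheading{A uniform lower bound.} Let $\tn y=1$, and order the coordinates by magnitude. Write $y=y^1+y^2+y^3$, where $y^1$ holds the first $\lfloor d^{1/3}\rfloor$ coordinates and $y^1+y^2$ holds the first $d$. Testing against a sign vector gives $\|y^1+y^2\|_1\le1$. Hence $\|y^2\|_2^2\le d^{-1/3}$ and $\|y^3\|_\infty\le1/d$. Moreover $\|y^3\|_2^2\le1/d$, since otherwise $e=\sqrt d\,y^3/\|y^3\|_2$ would show that $\tn y>1$.

We claim that for each fixed $u>0$, with high probability all such $y$ satisfy
\begin{equation}\label{eq:three}
\nu(y)\ge c\tn{y^3}-u,\qquad\nu(y^1+y^2)\ge c\tn{y^2}-u,\qquad\nu(y^1)\ge c\tn{y^1}.
\end{equation}

For the first inequality, enumerate the supports and take a $cu$-net, in $\tn\cdot$, of the pairs $(y^1+y^2,y^3)$ that occur. It has at most $e^{C_um+Cd\log d}$ points. At each point, condition on the $v_i$ in the support of $y^1+y^2$, and apply \eqref{eq:sphere} and \eqref{eq:mean} to $y^3$. The failure probability is at most $2e^{-cu^2d^2}$. A union bound and \eqref{eq:nuupper} give the inequality.

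The second is proved in the same way. The pairs $(y^1,y^2)$ have a net of size $e^{C_ud\log d}$, and each point fails with probability at most $2e^{-cu^2d^{4/3}}$.

For the third, with high probability $|\langle v_i,v_j\rangle|\le C\sqrt{d\log d}$ for all $i\ne j$. Every Gram matrix of at most $d^{1/3}$ of the vectors is then $d(I+o(1))$ in operator norm. Compressing $M_{y^1}$ to the span of the vectors in the support of $y^1$ gives $\|M_{y^1}\|_*\ge((1-o(1))d-d^{1/3})\|y^1\|_1$.

Finally, \eqref{eq:three} and \eqref{eq:nuupper} bound $\tn{y^3}$, $\tn{y^2}$ and $\tn{y^1}$ in turn by $C(\nu(y)+u)$. Their sum is at least one, so a small enough $u$ gives $\nu(y)\ge c$.
\end{proof}

\section{Proof of Proposition~\ref{prop:fit}}\label{app:fit}

Call a random vector $e\in\R^m$ \emph{negligible} if $\|e\|_\infty+\|e\|_2/\sqrt d\to0$ in probability. Passing to subsequences, assume that $\|x\|_2/\sqrt d\to\gamma\in[0,2)$. We construct $A_0$ with $\tr A_0=1$ such that $A_0\succeq c_\gamma I/d$ with high probability and the residual $(1+x_i-w_i^\top A_0w_i)_i$ is negligible. Lemma~\ref{lem:correct} then removes the residual with a traceless matrix of norm $o(1/d)$, which proves the proposition.

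If $\gamma=0$, take $A_0=I/d$. The vector $(\|w_i\|_2^2/d-1)_i$ is negligible because $m=o(d^2)$.

If $\gamma>0$, let $\delta=\sqrt d\,x/\|x\|_2$, so that $\|\delta\|_2^2=d$ and $\|\delta\|_\infty\to0$. Define
\[
M=\frac1d\sum_i\delta_i(w_iw_i^\top-I),\qquad M_i=M-\frac{\delta_i}d(w_iw_i^\top-I),\qquad\kappa_j=\frac1d\tr M^j.
\]
By Lemma~\ref{lem:edge}, with high probability $\|M\|\le3$. With high probability we also have $\|w_i\|_2^2\le2d$, and hence $\|M_i\|\le4$, for all $i$. We work on this event.

Fix $j\geq0$. The matrix $M_i$ is independent of $w_i$, so the variables
\[
\zeta_{i,j}=d^{-1}\big(w_i^\top M_i^jw_i-\tr M_i^j\big)\one\{\|M_i\|\le4\}
\]
satisfy $\E\zeta_{i,j}^2\le C_j/d$. By the Hanson--Wright inequality, $\max_i|\zeta_{i,j}|\le C_j\sqrt{\log d/d}$ with high probability. Thus $(\zeta_{i,j})_i$ is negligible. Also $|\tr M^j-\tr M_i^j|\le C_j\|M-M_i\|_*\le C_j|\delta_i|$.

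Now expand $w_i^\top M^jw_i/d$ using $M=M_i+(\delta_i/d)w_iw_i^\top-(\delta_i/d)I$. Terms containing the scalar factor are $O_j(|\delta_i|/d)$. Terms with two or more rank-one factors are $O_j(\delta_i^2)$. The remaining terms give
\begin{equation}\label{eq:expand}
\frac1dw_i^\top M^jw_i=\kappa_j+\delta_i\sum_{a+b=j-1}\kappa_a\kappa_b+e_{i,j},\qquad(e_{i,j})_i\text{ negligible}.
\end{equation}
Subtract $\kappa_j$, multiply by $\delta_i/d$ and sum over $i$. Since $\|\delta\|_2^2=d$, we obtain
\begin{equation}\label{eq:catalan}
\kappa_{j+1}=\sum_{a+b=j-1}\kappa_a\kappa_b+o(1)\qquad\text{in probability.}
\end{equation}
With $\kappa_0=1$, this is the recursion for the moments of the semicircle law $\rho$ on $[-2,2]$. Therefore $\kappa_j\to\int t^jd\rho$ in probability. By \eqref{eq:expand} and \eqref{eq:catalan}, every fixed polynomial $q$ satisfies
\begin{equation}\label{eq:poly}
\frac1dw_i^\top q(M)w_i=\frac1d\tr q(M)+\delta_i\int tq(t)\,d\rho(t)+e_i,\qquad e\text{ negligible}.
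\end{equation}

The probability measure proportional to $(t+2)^{2l}d\rho(t)$ has mean tending to $2$ as $l\to\infty$. Choose $l$ for which this mean exceeds $\gamma$, and mix the measure with $\rho$. This gives a polynomial $q\ge c_\gamma>0$ on $\R$ with $\int q\,d\rho=1$ and $\int tq\,d\rho=\gamma$.

Take $A_0=q(M)/\tr q(M)$. Since $\tr q(M)/d\to1$ in probability, we have $A_0\succeq c_\gamma I/(2d)$ with high probability. By \eqref{eq:poly}, $w_i^\top A_0w_i$ equals $1+\gamma\delta_i$ up to a negligible vector. The vector $\gamma\delta-x$ is also negligible, which completes the proof.\hfill$\blacksquare$

\end{document}
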